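# Sparse Cooperation in Gaussian Multiple-Relay Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*— In omniscient decode-forward coding on a $T$-node Gaussian multiple-relay channel, a node may divide its power among $T-1$ codewords. Ong and Motani observed in five-node examples that several of these splits vanish at the optimum. We study how many splits are needed, for Gaussian superposition on a prescribed route with nonnegative gains and unrestricted receivers. On a path-loss line routed from left to right, with arbitrary spacings, powers and noise levels, $\Theta(\log T)$ splits per node are sufficient, and in the worst case necessary, to keep a constant fraction of the omniscient SNR. For arbitrary nonnegative gains, the worst-case factor lost with $k\ge2$ splits is $\max\{1,(\log T)/\sqrt k,(\log T)^{3/2}/k\}$, up to powers of $\log\log T$. In the low-SNR limit the receivers can be restricted too: a $1-\varepsilon$ fraction of the omniscient rate is achievable when each node sends and decodes $(\varepsilon^{-1}\log T)^{O(1/\varepsilon)}$ codewords. In all these schemes, the partners of a node need not be its neighbors.

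## I. INTRODUCTION

Wireless relays that have decoded the same message can send it coherently, so that their amplitudes add at a receiver. The gain can be large, but a node must generate every shared codeword and synchronize it with the other senders. It is therefore natural to ask how many such codewords a node needs.

### A. Omniscient and Myopic Coding

In the decode-forward (DF) strategy of Xie and Kumar [1], a node reserves part of its power for each later node on the route. Ong and Motani [2] call this *omniscient coding*. They found numerically that some of the optimal splits are zero. This led them to *$k$-hop myopic coding*, in which a node serves only the next $k$ nodes. Their examples show little loss at low signal-to-noise ratio (SNR), and they suggest that limited cooperation suffices in large networks. The sequel [3] compares the schemes on five and six nodes, and shows that myopic rates can stay bounded away from zero as the network grows.

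Optimal power allocation for degraded channels is studied in [4], and the choice of route in [5]. We know of no earlier bound on the number of splits needed to approach the omniscient rate.

### B. Few Partners and Near Partners

Myopic coding asks that partners be both few and near. The observation behind it concerns only their number. We therefore consider *$k$-split coding*, in which each node has at most $k$ nonzero splits and may place them anywhere. Lower bounds on its loss apply to every rule for choosing partners, including the $k$-hop rule with Gaussian superposition.

Our proofs use the dyadic lists of Fenwick [6], heavy paths [7], coordinated sampling [8], and a reduction from positions to tree heights in the spirit of Cole and Vishkin [9]. Recent lower bounds for factorizations of the all-ones triangular matrix [10], [11] also proceed scale by scale. They concern one fixed matrix, whereas we must compete with the optimum of each channel.

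### C. Contributions

First, in Section IV, we show that $\Theta(\log T)$ splits are needed, and suffice, for a constant fraction of the omniscient SNR on path-loss lines.

Next, in Section V, we find the worst-case loss for all $k\ge 2$ over nonnegative gains, up to powers of $\log\log T$. The lower bounds in these two results are for the prescribed route. We also give a channel that needs $\Omega(\log T/\log\log T)$ splits for a constant fraction even if the route is free.

In Section VI, we show that at low SNR polylogarithmically many partners are nearly as good as all of them, for both encoding and decoding, on every channel with nonnegative gains. Section VII shows that this fails for nearest neighbors.

## II. SYSTEM MODEL

Node 1 is the source and node $T\ge16$ is the destination. Except in Section V-E, all nodes decode, in the order $1,\dots,T$. Node $t$ receives
$$Y_t=\sum_{i\ne t}h_{ti}X_i+Z_t,$$
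where $E[X_i^2]\le1$, $Z_t\sim\mathcal N(0,1)$ and $h_{ti}\ge0$. A *line* has positions $x_1<\dots<x_T$, positive powers $P_i$ and noise variances $N_t$, and
$$h_{ti}=\sqrt{P_i/N_t}\;|x_t-x_i|^{-\eta/2},\qquad \eta>0.$$

Node $i$ sends $X_i=\sum_{j=i}^{T-1}a_{ij}U_j$, where the $U_j$ are independent standard Gaussian codewords. An *allocation* is such an array with $a_{ij}\ge0$ and rows $\|a_i\|\le1$. By [1] and [2, eq. (6)], the reception rate at node $t$ is $\frac12\log(1+S_t(a))$, where
$$S_t(a)=\sum_{j<t}\Big(\sum_{i\le j}h_{ti}a_{ij}\Big)^2. \tag{1}$$

Let $\Gamma^*=\max_a\min_tS_t(a)$. Let $\Gamma_k$ be the same maximum over allocations with at most $k$ nonzero entries per row. Such rows satisfy $\|a_i\|_1\le\sqrt k$.

If $\Gamma^*/\Gamma_k=\lambda$, then $k$-split coding loses at most $\frac12\log\lambda$ bits and at most a factor $\lambda$ in rate. These losses are approached when all powers are scaled up and down, respectively.

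Logarithms are to base 2. We write $L=\log T$ and $\ell=\log L$. Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants that may change between occurrences.

## III. OPERATIONS ON POWER SPLITS

*Merging.* A *beam of index $j$* is a codeword sent with amplitudes $\beta_i\ge0$ by nodes $i\le j$. It contributes $(\sum_ih_{ti}\beta_i)^2$ at every $t>j$. Beams of equal index can be replaced by one beam with amplitudes $(\sum_\beta\beta_i^2)^{1/2}$. This preserves the powers, and by Minkowski's inequality it does not reduce the total contribution. We may therefore use any collection of beams, and count only the distinct indices at each node.

*Doubling.* Scan a sequence of nonnegative numbers. Close a group whenever the running sum is at least twice its value at the previous closing, taken initially as zero. Every initial segment of sum $G>0$ then contains a closed group of sum at least $G/4$. Indeed, the running sum at its last closing is at least $G/2$, and the last group supplies at least half of that.

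*Dyadic lists.* Define
$$E_i=\{2^r\lceil i/2^r\rceil:r\ge0\}\cap[1,T-1],\qquad D_t=\{2^r\lfloor (t-1)/2^r\rfloor:r\ge0\}\setminus\{0\}.$$
Each list has at most $L+1$ elements. For $i<t$, both contain the element of $[i,t-1]$ divisible by the highest power of two.

*Normalization.* Suppose $\Gamma^*>0$. Take an optimal $a$ and divide row $t$ of $h$ by $\sqrt{S_t(a)}$. An allocation that achieves $\gamma$ at all receivers with the new gains achieves $\gamma\Gamma^*$ with the old ones. With the new gains, put
$$p_i(j)=a_{ij}^2,\qquad q_t(j)=\Big(\sum_{i\le j}h_{ti}a_{ij}\Big)^2\,\mathbf 1\{j<t\}.$$
These measures have mass at most one. With $\phi(p,q)=\sum_j\sqrt{p(j)q(j)}$, we have
$$\sum_{i<t}h_{ti}\,\phi(p_i,q_t)=1. \tag{2}$$

## IV. $k$-SPLIT CODING ON A LINE

We first convert any allocation $a$ on a line into one with $O(\log T)$ splits, losing a constant factor at each receiver. We then show that this order cannot be reduced.

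### A. Reduction to a Tree

We use the standard one-third shift. Rescale the positions into $[0,1/3)$, absorbing the scale into the powers. Consider the dyadic subintervals of $[0,1)$, once for the points $x_i$ and once for the points $x_i+1/3$.

At length $2^{-r}$, the endpoints of the two resulting grids are at least $2^{-r}/3$ apart. Two nodes at distance $d$ therefore share a cell of length at most $6d$ in one of the grids. Replace each distance by the length of the smallest common cell. This gives gains $h^{(1)},h^{(2)}\le h$ with $h\le6^{\eta/2}(h^{(1)}+h^{(2)})$, so
$$S_t(a)\le2\cdot6^\eta\big(S_t^{(1)}(a)+S_t^{(2)}(a)\big). \tag{3}$$

Fix one grid. Its cells define a full binary tree with leaves $1,\dots,T$. We identify a vertex with its set of leaves. For a left child $Q$, let $Q^+$ be its sibling.

The family $\mathcal L(t)=\{Q:t\in Q^+\}$ partitions $\{1,\dots,t-1\}$. After dropping a factor that depends only on $t$, the gain from $i\in Q\in\mathcal L(t)$ to $t$ has the form $\kappa_Qw_i$, with $w_i>0$. Let $a_i|_V$ denote the restriction of $a_i$ to indices in $V$, and put
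$$u_Q=\Big\|\sum_{i\in Q}w_i\,a_i|_Q\Big\|,\qquad v_Q=\sum_{i\in Q}w_i\big\|a_i|_{Q^+}\big\|,\qquad y_Q=\kappa_Q\sum_{i\in Q}w_i\,a_i|_{Q^+}.$$
If $i\in Q\in\mathcal L(t)$ and $i\le j<t$, then $j\in Q\cup Q^+$. Hence
$$S_t^{\rm tree}(a)\le2\sum_{Q\in\mathcal L(t)}\kappa_Q^2u_Q^2+2\Big\|\sum_{Q\in\mathcal L(t)}y_Q\Big\|^2. \tag{4}$$

### B. Beams Along Paths

For a vertex $V$, let $f_V=\sum_{Q:\,Q^+\supsetneq V}y_Q|_V$. Each internal vertex *prefers* one child for which $\|f_V\|$ is largest. The preferred edges divide the vertices into paths. The *list* of a path consists of those $Q$ for which $Q^+$ lies on it, ordered from the top. This is also their order from left to right.

Suppose the walk from the root to $t$ meets the preferred paths $\pi_1,\pi_2,\dots$. Then $\mathcal L(t)$ consists of an initial segment of each of their lists. Let $G_m$ be the sum of $\|y_Q\|$ over the $m$th segment, and let $I_m$ be $\|f_V\|$ at the top of $\pi_m$.

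The walk leaves $\pi_m$ by a child that is not preferred. Thus $I_1=0$ and $I_{m+1}\le(I_m+G_m)/\sqrt2$, which gives $\|I\|\le(1+\sqrt2)\|G\|$. Expanding the square, we get
$$\Big\|\sum_{Q\in\mathcal L(t)}y_Q\Big\|^2\le\sum_m(G_m^2+2I_mG_m)\le6\sum_mG_m^2.$$

Call a vertex *big* if it holds more than half of its parent's leaves. Delete the first big member, if any, from every list. Let $G_m'$ be what remains of $G_m$. Since $\|y_Q\|\le\kappa_Qv_Q$, (4) gives
$$S_t^{\rm tree}(a)\le24\sum_mG_m'^2+\sum_{Q\in\mathcal L(t)}\kappa_Q^2(2u_Q^2+24v_Q^2). \tag{5}$$

Apply doubling to the numbers $\|y_Q\|$ in each shortened list. Each closed group sends one beam, whose index is the last leaf of its last member. A node $i$ in a member $Q$ uses amplitude $\|a_i|_{Q^+}\|$. These beams cost power at most one per node, and contribute at least $\sum_mG_m'^2/16$ at $t$.

We claim that a node joins at most $2L+1$ of these beams. Suppose $Q_1\supsetneq Q_2$ are big and undeleted, and all vertices between them are big. As $Q_1$ is not first in its list, its parent prefers $Q_1^+$. So the preferred path through $Q_2^+$ begins at or below $Q_1$, and all its vertices above $Q_2^+$ are big. Their siblings are not big. Thus $Q_2$ was the first big member of its list, a contradiction. A root-to-leaf walk enters at most $L$ vertices that are not big, and the claim follows.

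### C. Beams Within Subtrees

It remains to supply the second sum in (5). A *$V$-beam* has senders in $V$ and index $\max V$. Its *strength* is $\sum_iw_i\beta_i$. (Beams of index $T$ are never needed and are discarded at the end.) We create three families, each of power at most one per node.

1) Every node $i$ sends an $\{i\}$-beam of amplitude one.
2) Every left child $Q$ sends a $Q$-beam with amplitudes $\|a_i|_{Q^+}\|$.
3) For each $j$, apply doubling to the running sums $\sum_{i\in V}w_ia_{ij}$ as $V$ ascends from leaf $j$. A group closed at $V$ sends a $V$-beam with amplitudes $a_{ij}$.

Merge the beams at each $V$. Let $\zeta_V$ be the resulting strength, and put $\sigma_Q^2=\sum_{V\subseteq Q}\zeta_V^2$. The three families give, respectively, $\sigma_Q\ge w_i$ for $i\in Q$, $\sigma_Q\ge v_Q$, and $\sigma_Q\ge u_Q/4$.

We now thin the beams, keeping the numbers $\sigma_V$ fixed. First remove $i$ from the $V$-beam whenever $\sigma_V>T^3w_i$. Each strength falls by at most $\sqrt3\,\sigma_V/T^2$. There are fewer than $2T$ vertices, so the root sum of squares of the strengths within any $Q$ remains at least $3\sigma_Q/4$.

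Next, call $\lfloor\log\sigma_V\rfloor$ the *level* of $V$. If $V$ has a child of the same level, move its beam to its highest ancestor of that level. A node now uses at most two indices in each of at most $3L+2$ levels.

Given $Q$, let $Q_0\subseteq Q$ be a minimal vertex of the same level. No beam has left $Q_0$. The root sum of squares within $Q$ is therefore at least $3\sigma_{Q_0}/4\ge3\sigma_Q/8$. So these beams contribute at least $\frac9{64}\sum_{Q\in\mathcal L(t)}\kappa_Q^2\sigma_Q^2$ at $t$, while $2u_Q^2+24v_Q^2\le56\sigma_Q^2$.

By (5), the beams of this subsection and the previous one together contribute at least $S_t^{\rm tree}(a)/400$. They use power at most 4 and at most $8L+5$ indices per node. Use both grids and divide all powers by 8. By (3), each receiver keeps a fraction $6^{-\eta}/6400$ of $S_t(a)$.

### D. A Lower Bound

Take a $b$-ary tree of height $m$, with $b\ge4$, whose leaves are nodes in their natural order. After the last leaf of each internal vertex $V$, insert a *check* node, placing lower checks first. This check hears each leaf of $V$ with gain $1/|V|$ and hears nothing else. Every leaf other than the source hears its predecessor with a very large gain.

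Let each node spend half its power on its own codeword. Let each leaf divide the other half equally among the $V$-beams of its $m$ ancestors. This shows that $\Gamma^*\ge1/(2m)$.

Now take a $k$-split allocation. Assign the entry $a_{ij}$ of a leaf to the least height $r$ at which the check of its ancestor comes after $j$. Let $a_i^{(r)}$ be the part assigned to $r$. Let $e_r$ be the average of $\|a_i^{(r)}\|^2$ over the leaves, so $\sum_re_r\le1$.

Consider the check of a vertex $V$ of height $l$. It can use only the parts $r\le l$. The senders of any one codeword in part $r$ lie under a single vertex of height $r$. By Cauchy–Schwarz,
$$\sqrt{S_t(a)}\le b^{-l}\sum_{i\in V}\|a_i^{(l)}\|_1+\sum_{r<l}b^{(r-l)/2}\Big(b^{-l}\sum_{i\in V}\|a_i^{(r)}\|^2\Big)^{1/2}.$$
Average over $V$ and then over $l$. Since $\sum_r\sqrt{e_r}\le\sqrt m$,
$$\sqrt{\Gamma_k}\le\frac{\sqrt k}{m}+\frac1{(\sqrt b-1)\sqrt m},\qquad\text{so}\qquad\frac{\Gamma_k}{\Gamma^*}\le\frac{4k}m+\frac{16}b. \tag{6}$$

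The gains at the checks can be approximated arbitrarily well on a line. Place the leaf with base-$b$ digits $z_m\cdots z_1$ at $\sum_rz_rM^{2r}$, with unit power. For $V$ of height $l$, place its check a distance $M^{2l+1}$ to the right of its first leaf. Choose the noise of the check so that this leaf has gain $1/|V|$.

As $M\to\infty$, the gains from leaves to checks tend to the required values. Having fixed a large $M$, make the powers of the checks small, and then make the noise of the leaves small. Since (1) is continuous in $h$, uniformly in $a$, (6) holds with arbitrarily small error.

Finally, take $b=\lceil64\lambda\rceil$ and the largest $m$ with $2b^m\le T$. Append nodes with very small noise to reach $T$ nodes. The last bound in (6) is at most $1/(2\lambda)$ when $k\le m/(16\lambda)$. We have proved the following.

*Theorem 1:* Fix $\eta>0$.

(a) On every $T$-node line, $\Gamma_k\ge6^{-\eta}\,\Gamma^*/6400$ for $k\ge16\log T+10$.

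(b) For every $\lambda\ge1$ there is a $T$-node line, with unequal spacings, powers and noise levels, on which $\Gamma_k\le\Gamma^*/\lambda$ for all $k\le c\log T/(\lambda\log2\lambda)$.

## V. $k$-SPLIT CODING WITH ARBITRARY NONNEGATIVE GAINS

Let $\Lambda(T,k)$ be the supremum of $\Gamma^*/\Gamma_k$ over nonnegative gains with $\Gamma^*>0$. We compare it with
$$F=\max\{1,\;L/\sqrt k,\;L^{3/2}/k\}.$$
In this section $T$ is large, and $X\lesssim Y$ means $X\le\ell^{C}Y$. By monotonicity in $k$, it suffices to treat $2\le k\le L^2$.

### A. A Lower Bound

Let $m\le L$ be even, and put
$$\Delta=\big\lceil\sqrt{\max(k,m)}\big\rceil,\qquad s=m^2\Delta,\qquad b=s\Delta+1.$$
There are transmitters $x=1,\dots,2sb^m$, in this order. The *sites* are the $b^m$ multiples $y$ of $s$ in $(sb^m,2sb^m]$. Thus there are $2s$ transmitters per site.

For each site $y$ and each $\Sigma\subset\{0,\dots,m-1\}$ of size $m/2$, insert a check between transmitters $y-1$ and $y$. It hears exactly the transmitters
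$$x=y-rb^l,\qquad l\in\Sigma,\quad1\le r<b,$$
each with gain one. Every transmitter other than the source hears its predecessor on the route with a very large gain. Since $b=L^{O(1)}$, we can take $m=\Theta(L/\ell)$ and pad the route to $T$ nodes.

Because $b\equiv1\pmod s$, a transmitter is heard at no more than $\Delta$ sites for each $l$. Let every node spend half its power on its own codeword. For each site $y$ that hears it, let a transmitter spend $1/(2m\Delta)$ on the codeword of transmitter $y-1$. Then
$$\Gamma^*\ge\frac{(s\Delta m/2)^2}{2m\Delta}=\frac{s^2\Delta m}8. \tag{7}$$

Now take a $k$-split allocation. To bound the SNR at the checks, we may discard the signals that checks send, and merge each codeword into that of the last transmitter at or before its index. The amplitudes are then $a_{xz}$, with $x\le z$ both transmitters. The terms received at site $y$ have $x=y-rb^l\le z<y$. We divide them into three kinds.

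1) *$z-x<b^l$.* For fixed $y$ and $l$, each $z$ has at most one sender. For any $\Sigma$, these terms form a vector of norm at most $m\sqrt{b-1}=s$.

2) *$z-x\ge b^l$ and $y-z\le b^l$.* The pair $(x,z)$ determines $l$, since $z-x<b^{l+1}$. It then determines $y$. So the sum of all these terms at a site is at most $2s\sqrt k$ on average over sites.

3) *$z-x\ge b^l$ and $y-z>b^l$.* Let $v_{yl}$ be the vector, indexed by $z$, formed by these terms. For fixed $y$ these vectors have disjoint supports. A pair $(x,z)$ determines $l$ and occurs at no more than $\Delta$ sites. Each coordinate has at most $s\Delta$ senders. So, on average over sites,
$$\sum_l\|v_{yl}\|\le2s\Delta\sqrt k,\qquad\sum_l\|v_{yl}\|^2\le2s^2\Delta^2.$$

By Markov's inequality, some site satisfies all three averaged bounds up to a factor of four. At that site, let $\Sigma$ consist of the $m/2$ values of $l$ with the smallest $\|v_{yl}\|$. Each of these norms is at most $16s\Delta\sqrt k/m$. Hence
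$$\sum_{l\in\Sigma}\|v_{yl}\|^2\le Cs^2\Delta^2\min(1,k/m)\le Cs^2k.$$
This check has SNR at most $Cs^2k$. With (7), we get $\Lambda(T,k)\ge c\Delta m/k\gtrsim F$.

### B. Agreeing on Codewords

For the upper bound, senders and receivers must each form short lists that meet often. We use the following construction.

Let $K$ be a power of two, and regard $A\subseteq\{1,\dots,2^K\}$ as a set of leaves of a complete binary tree. A vertex *branches* if both its children meet $A$. At most $|A|$ vertices branch. For each branching vertex, of height $z$ say, mark its ancestors at heights $2^r\lceil z/2^r\rceil$ for $0\le r\le\log K$. Let $\widehat A$ contain, for every marked vertex, its first leaf, its last leaf, and the last leaf of its left child.

*Lemma 1:* We have $|\widehat A|\le3(1+\log K)|A|$. If $N$ disjoint intervals each meet both $A$ and $B$, then $\widehat A\cap\widehat B$ has at least $\lfloor(N-2)/N_0\rfloor$ points in $[\min A,\max B]$, where $N_0=3\log K+8$.

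*Proof:* The size bound is immediate. Discard the first and last intervals. The others lie in $[\min A,\max B]$. It suffices to find a common point in the convex hull of any $N_0$ consecutive intervals.

If some vertex has one of these intervals inside each child, then it branches for both sets. The last leaf of its left child is the required point.

Otherwise, the lowest vertices containing the respective intervals lie on one path to the root. They are distinct, since two intervals with the same lowest vertex intersect. Renumber the intervals $J_1,\dots,J_{N_0}$ so that these vertices are $V_1\subsetneq\dots\subsetneq V_{N_0}$, with heights $z_1<\dots<z_{N_0}$.

At most two disjoint intervals can meet $V_r$ without lying in it. So one of $J_{r+1},J_{r+2},J_{r+3}$ misses $V_r$. It follows that each of $A$ and $B$ has a branching vertex on the path with height in $(z_r,z_{r+3}]$.

Consider the adjacent windows $W_n=(z_{3n-2},z_{3n+1}]$ for $1\le n\le\log K+2$. Let $2^{e_n}$ be the highest power of two dividing an element of $W_n$. Adjacent exponents differ, since an even multiple of $2^e$ lies between any two odd multiples. They all lie in $[0,\log K]$, so $e_{n+1}>e_n$ for some $n$.

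All elements of $W_n$ round up to the same multiple of $2^{e_{n+1}}$, which lies in $W_{n+1}$. The vertex of the path at that height is therefore marked for both sets. It contains $J_1$ but not $J_{N_0}$, so one of its end leaves lies in the hull. ∎

Normalize as in (2). Divide each codeword into $T$ consecutive *positions*, which share its $p_i$-mass and $q_t$-mass equally. A position will serve as a beam with the index of its codeword. Lemma 1 applies with $K=O(L)$.

For an integer $0\le s\le3\ell$, let $A$ be the set of positions at which the cumulative mass of $p_i$ first reaches each positive multiple of $2^{-s}$. It has at most $2^s$ points, and it meets every interval of $p_i$-mass at least $2^{-s}$. Let $E_{is}$ consist of the positions in $\widehat A$ of index at least $i$. Define $D_{ts}$ from $q_t$ in the same way, keeping the indices below $t$. Both lists have size at most $C\ell2^s$.

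Fix an integer $0\le g\le3\ell$. Scan the positions, and close an interval $J$ as soon as $p_i(J)q_t(J)\ge2^{1-g}$. Single positions have mass at most $1/T$, so every such product is at most $2^{2-g}$. If $N$ intervals are closed, Cauchy–Schwarz gives $\phi(p_i,q_t)\le2^{1-g/2}(N+1)$.

A closed interval with $2^{-s}\le p_i(J)<2^{1-s}$ has $q_t(J)\ge2^{s-g}$, and so $0\le s\le g$. Applying Lemma 1 for each $s$ gives
$$\phi(p_i,q_t)\le C\ell\,2^{-g/2}\sum_{s=0}^g\big(1+|E_{is}\cap D_{t,g-s}|\big). \tag{8}$$

### C. Encoding

Node $i$ spends half its power on its own codeword $U_i$. It also makes $k-1$ draws, each carrying power $1/(2(k-1))$. All draws are independent. A draw selects each element of the dyadic list $E_i$ with probability $1/(2L+2)$, each element of each $E_{is}$ with probability $c\ell^{-2}2^{-s}$, and otherwise nothing. The dyadic lists and the different values of $s$ use separate beams. After merging, this is a $k$-split allocation.

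A beam with selection probability $\nu$ gets amplitude $\beta=\sqrt{n/(2(k-1))}$, where $n$ is binomial. Thus $E\beta^2=\nu/2$. Hölder's inequality gives $E\sqrt n\ge(En)^{3/2}/(En^2)^{1/2}$, so
$$E\beta\ge c\sqrt{\nu\min(1,k\nu)}.$$

Fix a receiver $t$ and a set $G$ of earlier nodes with $h_{ti}\le\theta$. Fix one family of sender lists $E_i'$, with probability $\nu$, and a receiver list $D$. Put
$$\Psi=\sum_{i\in G}h_{ti}|E_i'\cap D|,\qquad Z=\sum_{i\in G}\sum_{j\in E_i'\cap D}h_{ti}\beta_{ij}.$$
Then $S_t\ge Z^2/|D|$.

Independent multinomial vectors are negatively associated [12]. In particular, the expectation of a product of nonnegative decreasing functions of distinct coordinates is at most the product of the expectations. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$Ee^{-\tau Z}\le\exp(-\tau EZ+\tau^2\theta\Psi\nu/4),\qquad\tau>0.$$
Apply Markov's inequality to the event $Z\le EZ/2$ and optimize $\tau$. This shows that
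$$S_t\ge\frac{c\,\Psi^2\nu\min(1,k\nu)}{|D|}\quad\text{except with probability at most}\quad\exp\Big(-\frac{c\,\Psi\min(1,k\nu)}\theta\Big). \tag{9}$$

### D. Reception Rates

Put $f=\min(1,k/L)$, so that $F=L/\sqrt{kf}$. Put $H_0=\sqrt{kF}\le L$. Let $\lambda=F\ell^{C_1}$, where $C_1$ will be chosen last.

Fix $t$. If $h_{ti}\ge1$ for some $i<t$, then $U_i$ alone gives $S_t\ge1/2$. Otherwise, sort the earlier nodes into $O(\ell)$ classes of the form $\theta/2<h_{ti}\le\theta$, and one last class with $h_{ti}\le\theta\le L^{-4}$. By (2), some class $G$ satisfies
$$\sum_{i\in G}h_{ti}\,\phi(p_i,q_t)\ge c/\ell. \tag{10}$$
Let $H=\sum_{i\in G}h_{ti}$, so $H\ge c/\ell$.

Suppose $\theta\min(H,H_0)>1/\lambda$. Then $G$ is not the last class, and the own codewords of its members give $S_t\ge\theta H/4\ge1/(4\lambda)$. We may thus assume $1/\theta\ge\lambda\min(H,H_0)$.

*Case $H\ge H_0$.* Use the dyadic lists $E_i$ and $D_t$, for which $\Psi\ge H_0$. Then (9) gives $S_t\ge cH_0^2f/L^2=c/F$. The failure exponent is at least $c\lambda H_0^2f=c\lambda L^2/F$.

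*Case $H<H_0$.* Take the least $g$ with $2^{g/2}\ge\max(\sqrt k,\ell^4H)$. Then $g\le3\ell$. Substitute (8) into (10). The terms "1" contribute only $O(\ell^{-2})$. So for some $s$, the lists $E_{is}$ and $D_{t,g-s}$ have $\Psi\gtrsim2^{g/2}$.

For these lists, $\nu/|D|\gtrsim2^{-g}$ and $\min(1,k\nu)\gtrsim k2^{-g}$. Then (9) gives
$$S_t\gtrsim k2^{-g}\gtrsim\min(1,k/H^2)\ge1/F.$$
The failure exponent is
$$\gtrsim k2^{-g/2}\lambda H\gtrsim\lambda\min(H\sqrt k,k)\gtrsim\lambda\sqrt k\ge L\ell^{C_1}.$$

The hidden powers of $\ell$ do not depend on $C_1$. We choose $C_1$ so that each receiver fails with probability at most $e^{-L}<1/T$. Some outcome then serves all receivers. Together with Section V-A, this yields the general law.

*Theorem 2:* There is an absolute constant $C$ such that, for all sufficiently large $T$ and all $k\ge2$,
$$(\log\log T)^{-C}\le\frac{\Lambda(T,k)}{\max\{1,\;(\log T)/\sqrt k,\;(\log T)^{3/2}/k\}}\le(\log\log T)^C.$$

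### E. Freedom of Route

The lower bounds above depend on the prescribed route. We now show that the number of splits must grow even if relays may be omitted and reordered.

Take a $b$-ary tree of height $m\ge2$, with $b=m^3$. Its first leaf is the source, and the other leaves are relays. If a vertex $V$ has a next sibling, call the first leaf of that sibling the *listener* of $V$. It hears exactly the leaves of $V$, each with gain $1/|V|$. A separate destination hears every leaf with gain $b^{-m}$. In the natural order, dividing power equally among the $V$-beams gives $\Gamma^*\ge1/(m+1)$.

Consider any route and any $k$-split allocation with minimum SNR $\gamma>0$. Suppose the route uses a fraction $\alpha$ of the leaves. The destination forces $\sqrt\gamma\le\alpha$. We will show that $\sqrt\gamma\le3\sqrt k/m$, so we may assume $\alpha\ge2/b$.

Say that $V$ is *reached* at step $j$ if it contains one of the first $j$ nodes of the route. Every relay on the route hears an earlier node. So a vertex is first reached at its first leaf, and siblings are reached in order. Call a reached vertex *active* if it has no reached next sibling. Each vertex has at most one active child.

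Assign $a_{ij}$ to the least height at which an ancestor of $i$, possibly $i$ itself, is active at step $j$. The listener of a vertex $V$ of height $l$ can use only entries assigned to heights at most $l$. For each $j$, at most $m|V|/b$ leaves of $V$ are assigned to heights below $l$. By Cauchy–Schwarz, those entries contribute a vector of norm at most $\sqrt{m/b}=1/m$. So the entries of $V$ assigned to $l$ sum to at least $b^l(\sqrt\gamma-1/m)$ whenever its listener is on the route.

For each $0\le l<m$, at least $(\alpha-1/b)b^{m-l}\ge\alpha b^{m-l}/2$ vertices of height $l$ have their listener on the route. All entries together sum to at most $\alpha b^m\sqrt k$. Hence $\sqrt\gamma\le(2\sqrt k+1)/m$, which gives the following.

*Theorem 3:* For each $m\ge2$ there is a channel with nonnegative gains and $T=m^{3m}+1$ nodes on which $\Gamma^*\ge1/(m+1)$, while $k$-split coding has SNR at most $9k/m^2$ on every route through any subset of the relays. Keeping a constant fraction thus requires $k=\Omega(\log T/\log\log T)$.

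## VI. MYOPIC DECODING AT LOW SNR

So far, receivers have processed every codeword. We now restrict them as well, and reduce the loss to an arbitrarily small fraction.

### A. Encoding

Normalize as in (2), without dividing codewords into positions. For $0<\varepsilon<1/4$, put
$$H_1=(L+1)/\sqrt\varepsilon,\qquad\delta=\varepsilon/H_1,\qquad R=\delta^{-2},\qquad W=\lceil1/\varepsilon\rceil.$$
Every node spreads power $\varepsilon$ equally over its dyadic list. A receiver with $\sum_{i<t}h_{ti}\ge H_1$ then obtains at least $\varepsilon H_1^2/(L+1)^2=1$ from $D_t$ alone.

For the other receivers we use coordinated sampling. For each codeword $j$ and integer $s$, let $\xi_{js}$ equal $1/\pi_s$ with probability $\pi_s=\min(1,R^{-s})$, and zero otherwise, all independently. For $x>0$, let $\omega(x)$ be the set of the $W$ integers $s$ with $R^{-W-2}<xR^s\le R^{-2}$. Put $\omega(0)=\emptyset$. For each measure $p$ among the $p_i$ and $q_t$, define
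$$p'(j)=\frac{p(j)}W\sum_{s\in\omega(p(j))}\xi_{js}.$$
The expected mass of $p'$ is at most one, and each nonzero entry is at least $R^{-W-2}/W$. Also,
$$\phi(p',q')\ge\sum_j\frac{\sqrt{p(j)q(j)}}W\sum_{s\in\omega(p(j))\cap\omega(q(j))}\xi_{js}. \tag{11}$$

If $p(j)/q(j)\in[1/R,R]$, the two windows share at least $W-1$ integers. The remaining $j$ contribute at most $2\delta$ to $\phi(p,q)$. So the right side of (11) has mean at least $(1-\varepsilon)\phi(p,q)-2\delta$.

The masses and the right sides of (11) are sums of independent nonnegative terms. Each sum has mean at most one, and each nonconstant term is at most $R^{-2}$. By Bernstein's inequality, a deviation of $\delta$ in a given direction has probability at most $e^{-\delta^2R^2/3}=e^{-R/3}<T^{-2}$.

There is therefore an outcome in which all masses are at most $1+\delta$ and, for all $i<t$,
$$\phi(p_i',q_t')\ge(1-\varepsilon)\phi(p_i,q_t)-3\delta.$$
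In this outcome every support has at most $2WR^{W+2}$ points. Node $i$ spends a further power $(1-\varepsilon)p_i'(j)/(1+\delta)$ on codeword $j$.

### B. Decoding

If $\sum_{i<t}h_{ti}<H_1$, then (2) gives $\sum_ih_{ti}\phi(p_i',q_t')\ge1-4\varepsilon$. By Cauchy–Schwarz, the codewords in the support of $q_t'$ contribute at least
$$\frac{(1-\varepsilon)(1-4\varepsilon)^2}{(1+\delta)^2}\ge1-11\varepsilon.$$
Thus every receiver obtains at least $1-11\varepsilon$ from the set $\mathcal V_t=D_t\cup\operatorname{supp}q_t'$.

Return to the original gains and multiply all powers by $\rho$. Let $g_{tj}=\sum_{i\ne t}h_{ti}a_{ij}$ for the new allocation. Use the block Markov schedule of [1], with independent Gaussian codebooks for each codeword and block. Node $t$ decodes a message from the blocks in which it is carried by some $U_j$ with $j\in\mathcal V_t$, treating all other signals as noise. This supports every rate below
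$$\sum_{j\in\mathcal V_t}\frac12\log\Big(1+\frac{\rho g_{tj}^2}{1+\rho\sum_{j'}g_{tj'}^2}\Big)=\frac{\rho}{2\ln2}\sum_{j\in\mathcal V_t}g_{tj}^2+O(\rho^2).$$
The constant in the last term depends on the channel. Replacing $\varepsilon$ by $\varepsilon/11$, we obtain the following.

*Theorem 4:* Fix a channel with nonnegative gains and $\Gamma^*>0$, and let $0<\varepsilon<1$. There is a DF scheme in which every node sends and decodes at most $(\varepsilon^{-1}\log T)^{C/\varepsilon}$ codewords, treats the others as noise, and whose rate $R(\rho)$ satisfies
$$\liminf_{\rho\to0}\frac{R(\rho)}{\frac12\log(1+\rho\Gamma^*)}\ge1-\varepsilon.$$

## VII. COMPARISON WITH $k$-HOP CODING

With Gaussian superposition, $k$-hop coding requires $a_{ij}=0$ for $j\ge i+k$. Each codeword then has at most $k$ senders.

Place $T-1$ nodes of equal power in a tight cluster on a line, with gains to the destination tending to one as the cluster shrinks. In the limit, Cauchy–Schwarz bounds the $k$-hop SNR at the destination by $k(T-1)$, while $\Gamma^*$ tends to $(T-1)^2$. So $k$-hop coding can lose a factor approaching $(T-1)/k$, even with unrestricted receivers. Theorem 4 is therefore false for nearest neighbors.

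For fixed $k\ge2$, the worst-case gap of $k$-hop coding is thus at least $\frac12\log T-O(1)$ bits. By Theorem 2, the worst-case gap of $k$-split coding over nonnegative gains is
$$\big(\tfrac34+o(1)\big)\log\log T\ \text{ bits}.$$
Geometry also matters. On lines, $O(\log T)$ splits give a bounded gap. For general nonnegative gains, Section V-A shows that a bounded gap requires $\Omega((\log T/\log\log T)^2)$ splits.

## VIII. CONCLUSION

The sparsity observed in [2] persists approximately in all Gaussian multiple-relay channels with nonnegative gains. Polylogarithmically many splits retain nearly all of the omniscient SNR, and no bounded number guarantees a constant fraction. On lines, the exact order for a constant fraction is $\log T$.

Our lower bounds concern DF with Gaussian superposition and are not bounds on capacity. Our schemes are designed with knowledge of all gains, and they do not shorten the time for which a message is buffered. We leave open the powers of $\log\log T$ in Theorem 2, and whether boundedly many splits suffice on lines with equal noise levels.

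## REFERENCES

[1] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, 2005.

[2] L. Ong and M. Motani, "Myopic coding in wireless networks," arXiv:cs/0604099, 2006.

[3] L. Ong and M. Motani, "Myopic coding in multiterminal networks," *IEEE Trans. Inform. Theory*, vol. 54, no. 7, 2008, arXiv:0806.4874.

[4] A. Reznik, S. R. Kulkarni and S. Verdú, "Degraded Gaussian multirelay channel: capacity and optimal power allocation," *IEEE Trans. Inform. Theory*, vol. 50, no. 12, 2004.

[5] L. Ong and M. Motani, "Optimal routing for the Gaussian multiple-relay channel with decode-and-forward," arXiv:0704.2926, 2007.

[6] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Software: Practice and Experience*, vol. 24, no. 3, 1994.

[7] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, no. 3, 1983.

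[8] K. R. W. Brewer, L. J. Early and S. F. Joyce, "Selecting several samples from a single population," *Austral. J. Statist.*, vol. 14, no. 3, 1972.

[9] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Inform. Control*, vol. 70, no. 1, 1986.

[10] J. Bulanek, R. Kumar, R. Meka, J. Nelson and T. Sarlos, "A matrix factorization approach in turnstile streaming," arXiv:2607.28819, 2026.

[11] H. Lin, V. Mirrokni and D. P. Woodruff, "A near-optimal lower bound for prefix-matrix factorizations," arXiv:2608.08238, 2026.

[12] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, no. 1, 1983.
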